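# High-Resolution Limits of Total Variation Denoising under Local Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation denoising under local variance constraints is studied as the number $m\times m$ of pixels grows. The noise is Gaussian with known variance, and the residual is constrained on all sliding windows of one width $\omega$. The minimizers are governed by the probability $p$ that pure noise violates a given window. Its critical order is $1/m$, whereas the usual extreme value calibration selects $1/m^2$. For a fixed window and noise level, that calibration makes the restoration of every bounded $BV$ image asymptotically constant. For a fixed noise level and $\omega=m^{o(1)}$, it recovers a nonconstant image exactly when $\omega^2/\log m\to\infty$. Both facts follow from a limit theorem in which the constraints become an $L^\infty$ tube of explicit width. For a fixed window, $p\sim\Lambda/m$ and a noise level proportional to $\sqrt{\log m}$, the limit is instead a total variation model with an exponentially growing fidelity term. Finally, for a fixed window and noise level and all bounds in a wide range, the worst-case squared error over a total variation ball is $\min\{1,p+1/(mp)\}$ up to logarithmic factors. The best rate is thus $m^{-1/2}$, the square root of the rate attained with a scalar regularization parameter.

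## 1 Introduction

A natural test of a restored image is whether its residual looks like noise everywhere. Suppose that an image $\hat u$ on $\Omega=(0,1)^2$ has samples $\hat u_m$ on $m\times m$ pixels and is observed as

$$z=\hat u_m+\sigma\xi, \tag{1.1}$$

where the entries of $\xi$ are independent standard normal variables and $\sigma$ is known. Rudin, Osher and Fatemi [15] minimize the total variation $J(u)=\int_\Omega|Du|$ under one constraint on the variance of the residual. This constraint was localized to the pieces of a segmentation in [3] and to sliding windows in [1, 11]. With the mean filter and the discrete total variation $J_m$, the localized model reads

$$\text{minimize } J_m(u)\quad\text{subject to}\quad \frac1{\omega^2}\sum_{x\in W}(z-u)^2(x)\le\tau\sigma^2\ \text{ for all }\omega\times\omega\text{ windows }W. \tag{1.2}$$

Dong, Hintermüller and Rincon-Camacho [9] studied its function space version and related it, through the multipliers, to

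$$\text{minimize } J(u)+\frac12\int_\Omega\lambda(x)|u-z|^2\,dx. \tag{1.3}$$

They also replaced the empirical choice of $\tau$ by Gumbel's approximation to a fixed quantile of the maximum of $m^2$ chi-square variables. Extreme value calibration was extended to several window sizes in [12], and further parameter rules based on local constraints are given in [14].

This calibration aims to make the true image feasible. It does not say whether the minimizer is close to the true image. In this paper we ask what the solutions of (1.2) converge to as the resolution increases. We put

$$R=\omega\sqrt\tau,\qquad p=\mathbb P\big(\chi^2_{\omega^2}>R^2\big).$$

For fixed $\omega$, the bound of [9] gives $p\asymp m^{-2}$ and $R=2\sqrt{\log m}+o(1)$. However, a violated window can be repaired by a spike whose total variation is only about $1/m$. The minimizer can therefore afford about $m$ repairs, and the decisive quantity is $mp$ rather than $m^2p$. We prove the following.

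(i) If $mp$ is sufficiently small and $\omega=m^{o(1)}$, the solutions approach those of a total variation problem with an $L^\infty$ constraint (Theorem 6). For fixed $\omega$ and $\sigma$ and $c\sqrt{\log m}\le R\le\log m$, a nonconstant image is recovered if and only if $R\le\sqrt{2\log m}+o(1)$. With the bound of [9] the solutions become constant (Corollary 7).

(ii) If $\omega$ is fixed, $mp\to\Lambda\in(0,\infty)$ and $\sigma/R$ is constant, the random constraints average to a deterministic fidelity term. The limit solves (1.3) for the noise-free image with an explicit, strictly positive $\lambda$ (Theorem 8).

(iii) If $\omega$ and $\sigma$ are fixed and $\omega\le R\le\log m$, the worst-case squared error over a total variation ball is $\min\{1,p+1/(mp)\}$ up to logarithmic factors (Theorem 9).

To our knowledge, no high-resolution limit or risk bound was available for (1.2). The existing statistical theory concerns other estimators. Denoising with a scalar parameter attains the squared error $m^{-1}$ up to logarithms [13], which is the minimax order [16]; see [17] for recent elementwise bounds. Near-minimax rates are also known under *linear* constraints imposed on *all* scales [8]. The global discrepancy principle is known to lose accuracy under white noise [4], but through fluctuations of the total residual rather than through rare local events. Statement (ii) is an instance of the "strange term" of Cioranescu and Murat [7]; see [5] for random obstacles. Its proof uses De Giorgi's averaging method in the form of the joining lemma of [2].

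Our results concern exact solutions of (1.2), without blur, with windows contained in the image. They make no claim about the iterates of the algorithm in [9], which is stopped by a global criterion.

The paper is organized as follows. Section 2 fixes the discrete setting and gives two constructions. The tube limit and its consequences are derived in Sect. 3, the critical limit in Sect. 4, and the error rates in Sect. 5. Section 6 contains conclusions, and the longest proof is given in Appendix A.

## 2 The Discrete Model

### 2.1 Notation

Functions on $G=\{1,\dots,m\}^2$ are identified with piecewise constant functions on $\Omega$. We write $\|\cdot\|_{L^q}$ for norms on $\Omega$. The symbols $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to unnormalized sums over pixels, and $\|\cdot\|_W$ is the Euclidean norm on $W$. Thus $u$ is feasible if $\|z-u\|_W\le\sigma R$ for all windows $W\subset G$. The feasible set is compact and contains $z$, so solutions exist. Uniqueness is not needed.

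Let $\nabla$ be the forward difference gradient, with differences leaving $G$ set to zero. We use the isotropic variation

$$V(u;A)=\sum_{x\in A}|\nabla u(x)|,\qquad V(u)=V(u;G),\qquad J_m(u)=V(u)/m .$$

For finitely supported $h$ on $\mathbb Z^2$, the sum $V(h)$ runs over $\mathbb Z^2$. Distances are taken in the maximum norm, and $B_\rho$ is the box of radius $\rho$ around a given pixel. An *$L$-partition* divides $G$ into rectangles with sides in $[L,2L)$. The following inequalities are standard:

$$c\|h\|_2\le V(h)\le4\|h\|_1,\qquad \Big(\sum_A|w-w_A|^2\Big)^{1/2}\le C\,V(w;A),\qquad \operatorname{osc}_Aw\le2V(w;A). \tag{2.1}$$

In the second, $w_A$ is the mean over $A$, and $A$ is a cell of an $L$-partition or an annulus $B_{2\rho}\setminus B_\rho$. In the third, $A$ is any connected set. Composition with a 1-Lipschitz function does not increase $|\nabla w|$ at any pixel.

Sequences with $J_m(u_m)+\|u_m\|_{L^1}$ bounded are precompact in $L^1(\Omega)$, and $u_m\to u$ in $L^1$ implies $J(u)\le\liminf J_m(u_m)$; see [6].

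In Sects. 3 and 4 we take $\hat u\in BV(\Omega)\cap L^\infty(\Omega)$ and $\hat u_m=P_m\hat u$. Here $P_mw$ consists of the pixel averages of the mollification $w_{\varepsilon_m}$ of $w$, extended by reflection, where $\varepsilon_m\to0$ and $m\varepsilon_m\to\infty$ arbitrarily slowly. This removes the grid bias of forward differences at sharp edges. Indeed, $\|D^2w_\varepsilon\|_{L^1}\le CJ(w)/\varepsilon$ gives $J_m(P_mw)\to J(w)$ for all $w\in BV(\Omega)$.

The parameters $\omega,R,\sigma$ may depend on $m$. We write w.h.p. for "with probability tending to one", and we use throughout that $\|\xi\|_\infty\le3\sqrt{\log m}$ w.h.p. The model is called *consistent* if, for every $\epsilon>0$, w.h.p. all solutions satisfy $\|u-\hat u\|_{L^1}\le\epsilon$.

### 2.2 Repairing and Cutting

The first construction bounds the price of violated constraints.

**Lemma 1** *For every $w$ there is a feasible $w'$ with*

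$$V(w')\le V(w)+4\omega\sum_W\big(\|z-w\|_W-\sigma R\big)_+ .$$

*Proof* Put $t_W=(1-\sigma R/\|z-w\|_W)_+$, $t(x)=\max_{W\ni x}t_W$ and $w'=w+t(z-w)$. Then $\|z-w'\|_W\le(1-t_W)\|z-w\|_W\le\sigma R$. Moreover $\|w'-w\|_1\le\omega\sum_Wt_W\|z-w\|_W$, and (2.1) applies. □

The second construction separates a local feature from its background.

**Lemma 2** *Let $\rho\ge10$, $B_{2\rho+1}\subset G$, $A=B_{2\rho}\setminus B_\rho$ and $c=y_A$. There is a cutoff $0\le\chi\le1$, equal to $1$ on $B_{\rho+1}$ and to $0$ outside $B_{2\rho-1}$, such that $h=\chi(y-c)$ satisfies*

$$V(h;A)+V(y-h;A)\le C_0V(y;A)$$

*with an absolute constant $C_0\ge1$.*

*Proof* Choose $\chi$ with $|\nabla\chi|\le C/\rho$. Then $|\nabla h|\le|\nabla y|+C|y-c|/\rho$, and (2.1) gives $\sum_A|y-c|\le C\rho V(y;A)$. □

## 3 Large Bounds and the Tube Limit

### 3.1 The Width of the Tube

For $a\ge0$ let $p(a)=\mathbb P(\|\xi+a\|_W>R)$. This function is continuous and strictly increasing, with $p(0)=p$. By rotational invariance, a deterministic shift $v$ is violated on $W$ with probability $p(\|v\|_W/\omega)$. Set $\kappa=\omega\log m$.

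**Assumption 3** We have $\omega=m^{o(1)}$, $R\le\kappa$, $\sigma\le\kappa$, and $\log\big(1/(mp)\big)/\log\kappa\to\infty$.

Under this assumption we define $a_m$ and $\delta_m$ by

$$p(a_m)=1/m,\qquad\delta_m=\sigma a_m. \tag{3.1}$$

The transition at $a_m$ is sharp.

**Proposition 4** *Let Assumption 3 hold. Then $1/\kappa\le a_m\le\kappa/\omega$ for large $m$. For all $\epsilon\in(0,1)$ and $j\in\mathbb N$,*

$$\kappa^j\,m\,p\big((1-\epsilon)a_m\big)\to0,\qquad\kappa^{-j}\,m\,p\big((1+\epsilon)a_m\big)\to\infty .$$

*Proof* Let $\Phi$ be the normal distribution function and $g(a)=\Phi^{-1}(1-p(a))$. Ehrhard's inequality [10] states that $\Phi^{-1}$ of the Gaussian measure is concave along Minkowski combinations of convex sets. Applied to translates of a ball, it shows that $g$ is concave. By the Neyman–Pearson lemma, $g$ is $\omega$-Lipschitz.

Put $t=g(a_m)\sim\sqrt{2\log m}$, $\Delta=g(0)-t$ and $\Delta'=\min\{\Delta,t/2\}$. The normal hazard rate at $s\ge0$ lies in $[s,s+1]$, so $\log(1/(mp))\le\Delta(t+\Delta+1)$. Hence $\Delta't/\log\kappa\to\infty$. By concavity,

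$$g((1-\epsilon)a_m)\ge t+\epsilon\Delta',\qquad g((1+\epsilon)a_m)\le t-\epsilon\Delta' .$$

It follows that $m\,p((1-\epsilon)a_m)\le e^{-\epsilon\Delta't}$ and $m\,p((1+\epsilon)a_m)\ge e^{\epsilon\Delta't/2}$, which gives both limits. The Lipschitz bound yields

$$\omega a_m\ge\Delta\ge1/t. \tag{3.2}$$

Finally, $\omega a_m\le R$ because $p(R/\omega)\ge1/2$. □

Windows that are violated by a shift $b$ pin every feasible function.

**Proposition 5** *Let $\omega=m^{o(1)}$, $1/\kappa\le b\le2\kappa/\omega$ and $p(b)\ge1/m$. Then w.h.p. every feasible $u$ satisfies*

$$\big\|(|u-\hat u_m|-\sigma b)_+\big\|_{L^1}\le\frac{C\kappa^4}{m\,p(b)}\,J_m(u-\hat u_m).$$

*Proof* Call $W$ a positive pin if $\|\xi+b\|_W>R$ and $\sum_W\xi\ge0$. Negative pins are defined with $-\xi$ in place of $\xi$. By symmetry, each event has probability at least $p(b)/2$.

Take an $L$-partition with $L=\omega\lceil(10\log m/p(b))^{1/2}\rceil\le m$. Every cell contains at least $10\log m/p(b)$ disjoint windows. Hence w.h.p. every cell contains pins of both signs.

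Let $v=(\hat u_m-u)/\sigma$, let $W$ be a positive pin in the cell $Q$, and put $\theta=(\xi+b)/\|\xi+b\|_W$ on $W$. Feasibility gives $\langle\theta,\xi+v\rangle\le R<\langle\theta,\xi+b\rangle$. Therefore

$$0>\langle\theta,v-b\rangle\ge\big(\max_Qv-b\big)\sum_W\theta-\omega\operatorname{osc}_Qv .$$

Since $\|\xi+b\|_W\le5\kappa$, we have $\sum_W\theta\ge\omega^2/(5\kappa^2)$. Treating the negative pin in the same way, we get $\max_Q|v|\le b+10\kappa^2V(v;Q)$. Now sum over all pixels and use $L^2\le C\kappa^2/p(b)$. □

### 3.2 Convergence of the Solutions

For $\delta\in[0,\infty]$ consider the problem

$$\text{minimize }J(u)\quad\text{subject to}\quad|u-\hat u|\le\delta\ \text{ a.e. in }\Omega. \tag{3.3}$$

Let $j_\delta$ be its value and $\mathcal T_\delta$ its solution set, which is nonempty and closed in $L^1$. The set $\mathcal T_\infty$ consists of the constants.

**Theorem 6** *Let Assumption 3 hold and let $\delta_m\to\delta\in[0,\infty]$. Then for every $\epsilon>0$, w.h.p. all solutions $u$ of (1.2) satisfy*

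$$\operatorname{dist}_{L^1}(u,\mathcal T_\delta)+|J_m(u)-j_\delta|\le\epsilon .$$

*Proof* Fix $\epsilon\in(0,1/2)$. If $\delta<\infty$, take $w^*\in\mathcal T_\delta$ and $w=\hat u+(1-2\epsilon)(w^*-\hat u)$. If $\delta=\infty$, take $w=0$. In both cases $J(w)\le j_\delta+2\epsilon J(\hat u)$, and $|P_mw-\hat u_m|\le(1-\epsilon)\delta_m$ for large $m$.

The expected number of windows violated by $P_mw$ is at most $m^2p((1-\epsilon)a_m)$, and w.h.p. each violation is at most $C\kappa^2$. Lemma 1, Proposition 4 and Markov's inequality show that w.h.p. all solutions satisfy

$$J_m(u)\le j_\delta+\epsilon\big(1+2J(\hat u)\big). \tag{3.4}$$

For $\delta=\infty$ the claim now follows from the Poincaré inequality. For $\delta<\infty$, Propositions 4 and 5 with $b=(1+\epsilon)a_m$ give, w.h.p.,

$$\big\|(|u-\hat u_m|-(1+\epsilon)\delta_m)_+\big\|_{L^1}\le\epsilon. \tag{3.5}$$

By a diagonal argument, (3.4) and (3.5) hold w.h.p. with some $\epsilon=\epsilon_m\to0$. Any sequence satisfying them is precompact in $L^1$, and its limit points are feasible for (3.3). By lower semicontinuity, these limit points lie in $\mathcal T_\delta$ and the values $J_m$ converge to $j_\delta$. □

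### 3.3 Choice of the Bound and of the Window Size

If $\hat u$ is nonconstant and $\delta>0$, then $(1-t)\hat u$ is feasible for (3.3) for small $t>0$. Hence $\hat u$ has positive distance from $\mathcal T_\delta$, and the model is not consistent.

**Corollary 7** *Let $\sigma$ be fixed and let $\hat u$ be nonconstant.*

(i) *Let $\omega$ be fixed and $c\sqrt{\log m}\le R\le\log m$ for some $c>0$. The model is consistent if and only if $\limsup(R-\sqrt{2\log m})\le0$. If $R-\sqrt{2\log m}\to\varrho\in(0,\infty]$, then Theorem 6 applies with $\delta=\sigma\varrho/\omega$.*

(ii) *Let $p=m^{-2+o(1)}$ and $\omega=m^{o(1)}$. The model is consistent if and only if $\omega^2/\log m\to\infty$. If $\omega^2/\log m\to0$, then Theorem 6 applies with $\delta=\infty$, so the solutions are asymptotically constant.*

*Proof* (i) For fixed $\omega$ we have $p\asymp R^{\omega^2-2}e^{-R^2/2}$ and

$$1-\Phi(R-\omega a)\le p(a)\le\mathbb P(\|\xi\|_W>R-\omega a). \tag{3.6}$$

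If $R-\sqrt{2\log m}\to\varrho>0$, then Assumption 3 holds, and (3.6) gives $R-\omega a_m=\sqrt{2\log m}+o(1)$. This proves the second claim. Applied along subsequences, it also proves necessity in the first.

For sufficiency, apply Lemma 1 to $w=\hat u_m$. W.h.p. this gives $J_m(u)\le C(1+mp\log^2m)$. Fix $b>0$. By (3.6), both $m\,p(b)$ and $p(b)/p$ exceed $\exp(c'\sqrt{\log m})$ for some $c'>0$. Proposition 5 then shows that $(|u-\hat u_m|-\sigma b)_+\to0$ in $L^1$, and $b$ is arbitrary.

(ii) Gaussian concentration gives $R\le\omega+C\sqrt{\log m}$, so Assumption 3 holds. It also shows that the median of $\|\xi+a_m\|_W$ is at least $\omega(1+a_m^2)^{1/2}-C$. This median is at most $R$, so

$$(1+a_m^2)^{1/2}\le1+C\sqrt{\log m}/\omega .$$

On the other hand, (3.2) gives $a_m\ge(2-\sqrt2-o(1))\sqrt{\log m}/\omega$. The claims follow from Theorem 6, applied along subsequences. □

The collapse is slow, so it does not conflict with good results at moderate image sizes. As a rough indication, for $m=256$, $\omega=11$ and the bound of [9], a normal approximation to (3.1) gives $\delta_m\approx\sigma/2$.

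## 4 The Critical Bound and the Effective Regularization Parameter

Let $\omega$ be fixed and $mp\to\Lambda\in(0,\infty)$, so that $R\sim\sqrt{2\log m}$. For fixed $\sigma$ the model is then consistent. We resolve its bias, which appears at contrasts of order $\sigma/R$, by taking $\sigma=sR$ with a fixed $s>0$.

Let $\mathbb S$ be the unit sphere of functions on one window, with uniform probability measure $d\theta$. Define

$$\|\theta\|_*=\sup\{\langle\theta,h\rangle:\ h\text{ finitely supported on }\mathbb Z^2,\ V(h)\le1\},\qquad\Psi(t)=\int_{\mathbb S}\frac{e^{t\langle\theta,1\rangle}}{\|\theta\|_*}\,d\theta .$$

By (2.1), $\|\cdot\|_*$ is a norm. The function $\Psi$ is even and strictly convex, and it grows exponentially. For $\omega=1$ it is a multiple of $\cosh$. The limit functional is

$$\mathcal E(u)=J(u)+\Lambda s\int_\Omega\Psi\Big(\frac{\hat u-u}{s}\Big)\,dx .$$

**Theorem 8** *Let $\omega$ be fixed, $mp\to\Lambda\in(0,\infty)$ and $\sigma=sR$. Then $\mathcal E$ has a unique minimizer $u^*$. For every $\epsilon>0$, w.h.p. all solutions of (1.2) satisfy*

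$$\|u-u^*\|_{L^1}+|J_m(u)-\mathcal E(u^*)|\le\epsilon .$$

*Moreover, $u^*$ solves (1.3) with $\hat u$ in place of $z$ and with the bounded parameter*

$$\lambda=\frac{\Lambda}{s}\,\frac{\Psi'(t)}{t}\ \ge\ \frac{\Lambda}{s}\,\Psi''(0)>0,\qquad t=\frac{\hat u-u^*}{s}.$$

*Proof* Existence and uniqueness follow from coercivity and strict convexity. Truncation shows that $u^*$ is bounded. At $u^*$, the fidelity terms of $\mathcal E$ and of (1.3) have the same derivative in bounded directions. By convexity and truncation, $u^*$ solves (1.3). The lower bound on $\lambda$ holds because the Taylor coefficients of $\Psi$ are nonnegative. It remains to prove convergence.

*Step 1: the extreme windows.* Write $\xi|_W=(R+\zeta_W/R)\theta_W$ with $\theta_W\in\mathbb S$. Then $\theta_W$ is uniform and independent of $\zeta_W$. The density of $\zeta_W$ is $(\Lambda+o(1))m^{-1}e^{-\zeta}$ locally uniformly, and it is at most $Cm^{-1}e^{-\zeta/2}$ for $\zeta\ge0$. For any $v$,

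$$s\zeta_W+\langle\theta_W,v\rangle\ \le\ \|\sigma\xi+v\|_W-\sigma R\ \le\ s\zeta_W+\|v\|_W . \tag{4.1}$$

For bounded $\zeta_W$ and $v$, the first inequality is an equality up to $O(R^{-2})$.

Call $W$ *$M$-marked* if $\zeta_W>-M$. Call it *$M$-regular* if, in addition, neither the boundary of $G$ nor another $M$-marked window lies within distance $10m^{1/4}$. The expected number of marked windows is $O(m)$, and only $o(m)$ of them fail to be regular. Indeed, the boundary and the disjoint pairs account for $O(m^{1/2})$. For an overlapping window $W'\ne W$ we have

$$\|\xi\|_{W'}\le(R+\zeta_W/R)\|\theta_W\|_{W\cap W'}+\|\xi\|_{W'\setminus W}.$$

Here $\|\theta_W\|_{W\cap W'}<1$ almost surely, with a law independent of $m$. So the probability that $W'$ is marked, given that $W$ is marked, tends to zero. By the Cauchy–Schwarz inequality, the sum of $1+|\zeta_W|$ over the irregular marked windows also has expectation $o(m)$.

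For $\phi\in C^1(\bar\Omega)$ with samples $\phi_m$, put

$$\Sigma_m(\phi,M)=\frac1m\sum_{W\ M\text{-regular}}\frac{\big(s\zeta_W+\langle\theta_W,\hat u_m-\phi_m\rangle\big)_+}{\|\theta_W\|_*}.$$

Extending the sum to all $M$-marked windows changes it by $o(1)$ in mean. The extended sum has variance $O(1/m)$, since disjoint windows are independent. Computing its mean, we obtain, in probability,

$$\Sigma_m(\phi,M)\to H_M(\phi):=\Lambda\int_\Omega\int_{\mathbb S}\int_{-M}^\infty\frac{\big(s\zeta+(\hat u-\phi)\langle\theta,1\rangle\big)_+}{\|\theta\|_*}\,e^{-\zeta}\,d\zeta\,d\theta\,dx. \tag{4.2}$$

The functional $H_M$ is Lipschitz on $L^1$. As $M\to\infty$ it increases to $\mathcal E-J$, because $\int_{\mathbb R}(s\zeta+t)_+e^{-\zeta}d\zeta=se^{t/s}$.

*Step 2: upper bound.* Fix $\phi$, $\epsilon\in(0,1)$ and $M\ge\omega(\|\hat u\|_\infty+\|\phi\|_\infty)/s$. By compactness of $\mathbb S$ there is a finite family $\mathcal H$ of finitely supported functions with $V(h)=1$ such that

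$$(1+\epsilon)\max_{h\in\mathcal H}\langle\theta,h\rangle\ge\|\theta\|_*\quad\text{for all }\theta\in\mathbb S .$$

Let $M'\ge M$. For each $M'$-regular window with $|\zeta_W|\le M$, take the maximizing $h\in\mathcal H$ for $\theta_W$, translated to $W$, and set

$$h_W=(1+\epsilon)\,\frac{\big(s\zeta_W+\langle\theta_W,\hat u_m-\phi_m\rangle\big)_+}{\|\theta_W\|_*}\,h .$$

For large $m$ the supports are disjoint. Hence $w=\phi_m+\sum h_W$ satisfies $\|\hat u_m-w\|_\infty\le C_1sM$, with $C_1\ge1$ independent of $M'$. Choose $M'=\omega C_1M$. By (4.1), the violations of $w$ are as follows.

- Windows that are not $M'$-marked are not violated, and neither are regular windows with $\zeta_W<-M$.
- A regular window with $|\zeta_W|\le M$ is violated by $O(R^{-2})$ at most.
- A regular window with $\zeta_W>M$ is violated by $2s\zeta_W$ at most.
- The irregular marked windows contribute $o(m)$ in expectation.

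Lemma 1 therefore bounds the minimal value of (1.2) by

$$J_m(\phi_m)+(1+\epsilon)\Sigma_m(\phi,M')+X_m,$$

where $X_m\ge0$ and $\limsup\mathbb EX_m\le C(1+M)e^{-M/2}$. Let $M\to\infty$ and $\epsilon\to0$, and approximate $u^*$ strictly by uniformly bounded smooth $\phi$. This shows that the minimal value is at most $\mathcal E(u^*)+o(1)$ in probability.

*Step 3: lower bound.* Let $W_k$ be the $M$-regular windows, and center boxes $B^k_\rho$ at a pixel $x_k\in W_k$. Take an $L$-partition with $L=\lceil m^{1/2}\log m\rceil$. Split the windows into $\omega^2$ families of disjoint windows and apply Chernoff's bound. It follows that w.h.p. every cell contains at most $C_M\log^2m$ of the points $x_k$.

Let $u$ be feasible. Around $x_k$ there are $c\log m$ disjoint dyadic annuli with inner radii between $m^{1/8}$ and $m^{1/4}$. Apply Lemma 2 on the one where $u$ has least variation, obtaining $c_k$ and $h_k$. Put $\tilde u=u-\sum h_k$. Then

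$$V(\tilde u)+\sum_kV(h_k)\le\Big(1+\frac C{\log m}\Big)V(u),\qquad\|u-\tilde u\|_{L^1}\le Cm^{-3/4}J_m(u), \tag{4.3}$$

where the second bound uses $\|h_k\|_1\le Cm^{1/4}V(h_k)$. On $W_k$ we have $u=c_k+h_k$, so feasibility and (4.1) give

$$\|\theta_{W_k}\|_*\,V(h_k)\ge\big(s\zeta_{W_k}+\langle\theta_{W_k},\hat u_m-c_k\rangle\big)_+ . \tag{4.4}$$

Next we replace $c_k$ by $\phi_m$. Let $w=\tilde u-\phi_m$, and let $Q$ be the cell containing $x_k$. The function $\tilde u$ equals $c_k$ on at least $m^{1/4}$ pixels of $Q$ within distance $2m^{1/8}$ of $x_k$. Averaging over these pixels and using (2.1), we obtain

$$\max_{W_k}|c_k-\phi_m|\le|w_Q|+Cm^{-1/8}V(w;Q)+Cm^{-7/8}\|\nabla\phi\|_\infty .$$

Sum over $k$, using the bound on the number of points per cell. Together with (4.3) and (4.4), this gives

$$J_m(\tilde u)+\Sigma_m(\phi,M)\le J_m(u)+C_M\|\tilde u-\phi_m\|_{L^1}+o(1)\big(J_m(u)+\|\nabla\phi\|_\infty\big), \tag{4.5}$$

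where $o(1)$ does not depend on $u$ or $\phi$.

*Step 4: conclusion.* Every subsequence has a further one along which the following hold almost surely: the upper bound of Step 2, the cell counts for all integers $M$, and (4.2) for all integers $M$ and all polynomials $\phi$ with rational coefficients. Fix such a realization and any solutions $u_m$.

Apply (4.5) with $M=1$ and with $\phi$ equal to the mean $t_m$ of $\tilde u_m$. By the Poincaré inequality, $\Sigma_m(t_m,1)$ is bounded. The convex functions $t\mapsto\Sigma_m(t,1)$ converge at the integers to a function that tends to infinity with $|t|$. Hence $t_m$ is bounded, and $(u_m)$ is precompact in $L^1$.

If $u_m\to u$ along a subsequence, then (4.3) and (4.5) yield

$$J(u)+H_M(\phi)\le\liminf J_m(u_m)+C_M\|u-\phi\|_{L^1}.$$

Let $\phi\to u$ in $L^1$ and then $M\to\infty$. We find

$$\mathcal E(u)\le\liminf J_m(u_m)\le\limsup J_m(u_m)\le\mathcal E(u^*).$$

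Thus $u=u^*$, and the minimal values converge. □

Since $\Psi'(t)/t$ increases with $|t|$, the effective parameter is largest where most contrast is lost. This is the behavior that the local constraints were designed to produce.

## 5 Error Rates for a Fixed Window

We now consider arbitrary discrete images in

$$\mathcal F_m=\{\hat u_m:\ J_m(\hat u_m)\le1,\ \|\hat u_m\|_\infty\le1\},$$

and we put $\psi_m=\min\{1,\,p+1/(mp)\}$.

**Theorem 9** *Let $\omega$ and $\sigma$ be fixed and $\omega\le R\le\log m$. There is an absolute constant $\nu$ with the following properties.*

(i) *W.h.p., simultaneously for all $\hat u_m\in\mathcal F_m$, all solutions of (1.2) satisfy $\|u-\hat u_m\|_{L^2}^2\le\psi_m\log^\nu m$.*

(ii) *There are $\hat u_m\in\mathcal F_m$ such that w.h.p. all solutions satisfy $\|u-\hat u_m\|_{L^2}^2\ge\psi_m\log^{-\nu}m$.*

Part (i) is proved in Appendix A. In both parts we rescale to $\sigma=1$, let constants depend on $\omega$ and on the original $\sigma$, and write

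$$\ell=\log m,\qquad\alpha=1/(\omega\ell),\qquad y=u-\hat u_m .$$

Feasibility gives $|y|\le2\ell$ w.h.p. A window is called *hot* if $\|\xi\|_W>R$ and *warm* if $\|\xi\|_W>R-1/\ell$. On $[R-2/\ell,R+2/\ell]$ the density of $\|\xi\|_W$ is comparable to $Rp$. In particular, both $\mathbb P(W\text{ is warm})$ and $\mathbb P(\|\xi\|_W>R+1/\ell)$ are comparable to $p$.

*Proof of (ii)* Suppose first that $p\ge m^{-1/2}$, so that $\psi_m\asymp p$. W.h.p. there are $cm^2p$ disjoint windows with $\|\xi\|_W>R+1/\ell$. On each of them feasibility forces $\|y\|_W\ge1/\ell$. Hence $\|y\|_{L^2}^2\ge cp/\ell^2$.

Now let $p<m^{-1/2}$ and $q=\max\{p,1/m\}$, so that $\psi_m\asymp1/(mq)$. Put $d=\lfloor1/(q\ell^{10})\rfloor$. Take a square $S$ in the middle of $G$ whose side $N\asymp\sqrt{md}$ is a multiple of $2d$. Divide $S$ into vertical stripes of width $d$. Let $\hat u_m=\alpha$ on every other stripe, starting with the first, and let $\hat u_m=0$ elsewhere. Then $V(\hat u_m)\le C\alpha N^2/d\le C\alpha m$, so $\hat u_m\in\mathcal F_m$ for large $m$.

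Given a solution $u$, define $u'$ as follows:

- $u'=u$ outside $S$;
- $u'=z$ on the pixels of $S$ within distance $\omega$ of its complement, and on all warm windows contained in $S$;
- $u'=0$ on the rest of $S$.

On a window not contained in $S$, the residual has not increased. On a window in $S$, it either vanishes or has norm at most $R-1/\ell+\omega\alpha=R$. So $u'$ is feasible.

W.h.p. $S$ contains at most $\ell N^2q$ warm windows, and $|u|,|z|\le C\ell$. From $V(u)\le V(u')$ we obtain

$$V(u;S)\le C\ell\,(N+\ell N^2q)\le C\ell^{-4}N^2/d .$$

Compare each pixel of a stripe of height $\alpha$ with the pixel $d$ steps to its right. Summing over these pairs gives

$$\alpha N^2/2\le\sum_S|y|+d\,V(u;S).$$

Therefore $\sum_S|y|\ge\alpha N^2/4$. By the Cauchy–Schwarz inequality,

$$\|y\|_{L^2}^2\ge c\alpha^2d/m\ge c\ell^{-12}/(mq).\qquad\square$$

The term $p$ comes from noise spikes that must be fitted. The term $1/(mp)$ comes from details narrower than about $1/p$ pixels, which are erased. The two balance at $p=m^{-1/2}$, that is, at $\omega^2\tau\sim\log m$. This is asymptotically one quarter of the extreme value bound, and it gives the rate $m^{-1/2}$.

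## 6 Conclusions

The local variance model has a threshold of its own. It is set by the number of spikes that the total variation can afford, which is of order $m$, rather than by the number of windows. For a fixed window and noise level, the chi-square bound $\omega^2\tau\sim4\log m$ leads to constant images, consistency ends at $\omega^2\tau\sim2\log m$, and the best rate is attained at $\omega^2\tau\sim\log m$. Even that rate is only the square root of the minimax rate, up to logarithms. At the threshold, and for contrasts of order $\sigma/R$, the model produces a deterministic spatially dependent parameter. Windows of polynomial width and deblurring are not covered by these results and remain open.

## Appendix A: Proof of Theorem 9(i)

Since $|y|\le2\ell$, we may assume $p\ge1/m$. We write $X\preceq Y$ if $X\le\ell^\nu Y$ for some absolute $\nu$ and all large $m$. All events below depend on $\xi$ only.

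Call a function $w$ *admissible* if $\|\xi-w\|_W\le R$ for all $W$, and let $F$ be the least variation of an admissible function. Then $y$ is admissible, and minimality of $u$ gives

$$V(y)\le F+2V(\hat u_m)\le F+Cm. \tag{A.1}$$

The difficulty is that $F$ can be much larger than $m$. We show that nearly all of it is spent near isolated hot windows.

*Step 1: isolated windows.* Let $r_0=\lceil\ell^5\rceil$ and $r=\lceil\ell^{13}\rceil$. A hot window is *isolated* if its distance from the boundary exceeds $10r$ and it meets every warm window within distance $10r$. Disjoint windows are independent. By Markov's inequality, the number $N_0$ of non-isolated hot windows therefore satisfies $N_0\preceq m+m^2p^2$ w.h.p.

Choose a maximal disjoint family $W_k$ of isolated hot windows, by a rule that depends only on the absolute values $|\xi(x)|$. W.h.p. it has at most $\ell m^2p$ members. Center boxes $B^k_\rho$ at a pixel of $W_k$. The boxes $B^k_{3r}$ are disjoint.

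*Step 2: local problems.* Define

$$F_k=\min\{V(h):\ \operatorname{supp}h\subset B^k_r,\ \ \|\xi-h\|_W\le R\text{ for all }W\subset B^k_{r_0}\}.$$

The function equal to $\xi$ on $B^k_{2\omega}$ and to $0$ elsewhere shows that $F_k\le C\ell$. By (2.1), a minimizer $h$ satisfies $|h|>\alpha$ on at most $C\ell^4$ pixels. Hence there is $\rho\in[2\omega,r_0-\omega]$ with $|h|\le\alpha$ on $B^k_{\rho+\omega}\setminus B^k_\rho$.

Clip $h$ to $[-\alpha,\alpha]$ outside $B^k_\rho$ and call the result $h_k$. This does not increase $V$, and it does not change $h$ on $B^k_{\rho+\omega}$. A window that meets $B^k_r$ and is not contained in $B^k_{\rho+\omega}$ misses $B^k_\rho\supset W_k$. Such a window is not warm, so its constraint holds for $h_k$.

Thus $\sum h_k$ violates only hot windows that meet no $B^k_r$. These are not isolated, by maximality of the family. Lemma 1 gives

$$F\le\sum_kF_k+C\ell N_0. \tag{A.2}$$

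The constraints of the $k$-th local problem define a compact convex set $\mathcal C_k$ of functions on $B^k_{r_0}$. By the minimax theorem there is $g_k$, supported in $B^k_{r_0}$, such that

$$\langle g_k,h\rangle\le V(h)\ \text{ if }\operatorname{supp}h\subset B^k_r,\qquad\langle g_k,h\rangle\ge F_k\ \text{ if }h\in\mathcal C_k. \tag{A.3}$$

Take the $g_k$ of least Euclidean norm. It depends only on the restriction of $\xi$ to $B^k_{r_0}$, and it is an odd function of that restriction. Testing with single pixels gives $|g_k|\le4$. Hence $\|g_k\|_1\le\Gamma:=4(2r_0+1)^2\le C\ell^{10}$.

*Step 3: distant variation is of little use.* Fix $\epsilon=1/(4C_0)$. We claim that, for large $m$ and all finitely supported $h$,

$$\langle g_k,h\rangle\le V(h;B^k_r)+\epsilon V(h;\mathbb Z^2\setminus B^k_r)+m^{-3}V(h). \tag{A.4}$$

We drop the index $k$. Let $v_\rho$ be the variation of $h$ on the ring $B_\rho\setminus B_{\rho-1}$, let $s_\rho$ be the maximum of $|h|$ on that ring, and put $V_\rho=\sum_{j\ge\rho}v_j$. Consider the $2\rho+1$ disjoint horizontal rays that start on the right side of the ring. Along one of them the variation is at most $V_\rho/\rho$, so $|h|\le V_\rho/\rho$ at its starting point. The ring is connected, so $s_\rho\le2v_\rho+V_\rho/\rho$.

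Soft-threshold $h$ at level $s_\rho$ on $B_\rho$ and extend by zero. The result vanishes on the ring and has variation at most $V(h;B_\rho)$. It differs from $h$ by at most $s_\rho$ on $B_\rho$. For $r/2\le\rho\le r$, (A.3) thus gives

$$\langle g,h\rangle\le V(h;B_{\rho-1})+(1+2\Gamma)v_\rho+\Gamma V_\rho/\rho ,$$

and here $\Gamma/\rho\le\epsilon/2$. If $(1+2\Gamma)v_\rho\le\epsilon V_\rho/2$ for one such $\rho$, then (A.4) follows. Otherwise $V_{\rho+1}\le(1-\epsilon/(2+4\Gamma))V_\rho$ for all such $\rho$. In that case $V_r\le e^{-c\ell^3}V(h)$, and the choice $\rho=r$ gives (A.4).

*Step 4: the background variation.* Let $T=V(y;G\setminus\bigcup_kB^k_r)$. Apply Lemma 2 to $y$ with $\rho=r$ around each $W_k$, obtaining constants $c_k$ and functions $y_k$. Then $\tilde y=y-\sum y_k$ satisfies

$$|\tilde y|\le2\ell,\qquad V(\tilde y)\le C_0T,\qquad\tilde y=c_k\ \text{ on }B^k_r .$$

Put $q_k=\langle g_k,1\rangle$. Since $y$ is admissible, $F_k\le\langle g_k,y\rangle=q_kc_k+\langle g_k,y_k\rangle$. Sum over $k$, and use (A.4) and $V(y)\le C\ell m^2$. This gives

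$$\sum_kF_k\le\sum_kq_kc_k+V(y)-T+\epsilon C_0T+1. \tag{A.5}$$

We have $\sum q_kc_k=\langle q,\tilde y\rangle$, where $q$ equals $q_k/|B_r|$ on $B^k_r$ and vanishes elsewhere. Let $D$ be the incidence matrix of the grid, and let $d_j$ be the columns of its pseudoinverse. Then

$$\tilde y=\tilde y_G+\sum_j(D\tilde y)_j\,d_j ,$$

and [13, Proposition 4] states that $\|d_j\|_2^2\le C\ell$. Because the boxes are disjoint, the squared means of $d_j$ over the $B^k_r$ sum to at most $C\ell/r^2$.

Given the absolute values $|\xi(x)|$, the boxes are fixed, and the $q_k$ are independent, symmetric and bounded by $\Gamma$. Hoeffding's inequality and a union bound over the edges show that w.h.p.

$$\max_j|\langle q,d_j\rangle|\le C\Gamma\ell/r=o(1),\qquad\Big|\sum_kq_k\Big|\le\Gamma\ell m .$$

Since $\|D\tilde y\|_1\le2V(\tilde y)$, it follows that $\sum q_kc_k\le\epsilon C_0T+2\Gamma\ell^2m$. Now combine (A.1), (A.2) and (A.5). The term $V(y)$ cancels, and $2\epsilon C_0=1/2$. We obtain

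$$T\preceq m+m^2p^2. \tag{A.6}$$

*Step 5: pinning the background.* Let $\eta\in[m^{-1/2},1/\ell]$ be a power of two. Call $W$ an *upper $\eta$-pin* if the following conditions hold:

- $R-\eta<\|\xi\|_W\le R$;
- all entries of $\theta=\xi|_W/\|\xi\|_W$ are at most $-1/(2\omega)$;
- $|\xi|\le1/(2\omega)$ on all other pixels within distance $\omega$ of $W$.

Lower pins are defined with $-\xi$ in place of $\xi$. Each event has probability at least $cp\eta$ and depends on one block of side $3\omega$. Take an $L_\eta$-partition with $L_\eta=\lceil(C\ell/(p\eta))^{1/2}\rceil\le m$, where $C$ is large. Then w.h.p., for all $\eta$, every cell contains pins of both kinds.

If $W'\ne W$ meets a pin $W$, then

$$\|\xi\|_{W'}^2\le R^2\big(1-1/(4\omega^2)\big)+1/4\le R^2,$$

because $R\ge\omega$. A pin is therefore a warm window that meets no hot window. By isolation it misses every $B^k_{2r}$, so $\tilde y=y$ on it.

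On an upper pin, $\langle\theta,\xi-y\rangle\le R$ gives $\sum_W|\theta|\,y<\eta$. Since $\sum_W|\theta|\ge1$, some pixel of $W$ has $\tilde y\le\eta$. Likewise, a lower pin contains a pixel with $\tilde y\ge-\eta$. Hence $\max_Q|\tilde y|\le\eta+2V(\tilde y;Q)$ on every cell $Q$, and

$$\eta\,\big\|(|\tilde y|-\eta)_+\big\|_1\le C\eta L_\eta^2\,T\le C\ell T/p .$$

For $4m^{-1/2}\le t\le2\ell$, one of the admitted values of $\eta$ satisfies $t^2\le C\ell^2\eta(t-\eta)_+$. Summing over the $O(\ell)$ values of $\eta$ gives

$$\|\tilde y\|_2^2\le Cm+C\ell^4T/p .$$

Finally, $y$ and $\tilde y$ differ on at most $Cr^2\ell m^2p$ pixels, and $|y|\le2\ell$. With (A.6) we conclude that $\|y\|_2^2\preceq m/p+m^2p$. Dividing by $m^2$ proves the assertion. □

## References

1. Almansa, A., Ballester, C., Caselles, V., Haro, G.: A TV based restoration model with local constraints. J. Sci. Comput. **34**, 209–236 (2008)
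2. Ansini, N., Braides, A.: Asymptotic analysis of periodically-perforated nonlinear media. J. Math. Pures Appl. **81**, 439–451 (2002)
3. Bertalmio, M., Caselles, V., Rougé, B., Solé, A.: TV based image restoration with local constraints. J. Sci. Comput. **19**, 95–122 (2003)
4. Blanchard, G., Mathé, P.: Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. Inverse Probl. **28**, 115011 (2012)
5. Caffarelli, L.A., Mellet, A.: Random homogenization of an obstacle problem. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **26**, 375–395 (2009)
6. Chambolle, A., Caselles, V., Cremers, D., Novaga, M., Pock, T.: An introduction to total variation for image analysis. In: Theoretical Foundations and Numerical Methods for Sparse Recovery, pp. 263–340. De Gruyter, Berlin (2010)
7. Cioranescu, D., Murat, F.: Un terme étrange venu d'ailleurs. In: Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, vol. II, pp. 98–138. Pitman, Boston (1982)
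8. del Álamo, M., Li, H., Munk, A.: Frame-constrained total variation regularization for white noise regression. Ann. Stat. **49**, 1318–1346 (2021)
9. Dong, Y., Hintermüller, M., Rincon-Camacho, M.M.: Automated regularization parameter selection in multi-scale total variation models for image restoration. J. Math. Imaging Vis. **40**, 82–104 (2011)
10. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
11. Facciolo, G., Almansa, A., Aujol, J.-F., Caselles, V.: Irregular to regular sampling, denoising and deconvolution. Multiscale Model. Simul. **7**, 1574–1608 (2009)
12. Frick, K., Marnitz, P., Munk, A.: Statistical multiresolution estimation for variational imaging: with an application in Poisson-biophotonics. J. Math. Imaging Vis. **46**, 370–387 (2013)
13. Hütter, J.-C., Rigollet, P.: Optimal rates for total variation denoising. In: Conference on Learning Theory (2016). arXiv:1603.09388
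14. Langer, A.: Automated parameter selection for total variation minimization in image restoration. J. Math. Imaging Vis. **57**, 239–268 (2017)
15. Rudin, L.I., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
16. Sadhanala, V., Wang, Y.-X., Tibshirani, R.J.: Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
17. Zhang, T.: Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270 (2026)
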